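\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\E}{\mathbb E}

\title{\textbf{Posterior Contraction at Rates Free of the Edge Count for the Robust DAG-Cholesky Horseshoe with Unknown Ordering in the Proportional Regime}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust DAG-Cholesky horseshoe (R-DACH) posterior has been stated to contract in operator norm at the rate $\sqrt{s_0\log p/n}$, when $p/n$ has a positive limit and the number of edges satisfies $s_0\log p=o(n)$. For a Student-$t$ working likelihood and a polynomially small global scale, we prove rates that do not involve $s_0$. Under the uniform prior on orderings and summable partial correlations, the rate is $\Delta\sqrt{\log p/n}$ for an effective degree $\Delta\le n^{1/5}$. This is minimax up to logarithms on graphs of polynomial growth, and needs neither faithfulness nor a minimum signal. If edge weights are bounded away from zero, a data-driven prior on orderings gives the minimax rate $\sqrt{\log p/n}$. The observations need no finite moment of positive order. We also find the centre of the posterior. It is an explicit multiple of the true precision matrix, and for fixed hyperparameters the multiplier generally does not tend to one. The earlier statement therefore fails as written. Letting the hyperparameters of the variance prior vanish removes the bias.
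\end{abstract}

\section{Introduction}

A sparse directed acyclic graph (DAG) describes a large precision matrix through a collection of small regressions. In genomics and finance, the number $p$ of variables is often of the order of the sample size $n$, the ordering of the variables is unknown, and some observations are far larger than the others. \citet{nazari2026} designed R-DACH for such data. It combines a horseshoe prior on the Cholesky factor $L$, a uniform prior on orderings, and one latent scale per observation. Their main result, Theorem~3.4, asserts that $\|L-L_0\|_F+\|\Omega-\Omega_0\|_\op$ contracts at the rate $\sqrt{s_0\log p/n}$ when the true DAG has $s_0=o(n/\log p)$ edges.

Two features of that result motivate this paper. First, when $p\asymp n$ its sparsity condition forces all but a vanishing fraction of the nodes to be isolated. Even a Markov chain is excluded. Second, its assumptions of a bounded spectrum and of edge weights bounded below force the degrees to be bounded. For such graphs the optimal operator-norm rate is $\sqrt{\log p/n}$, however many edges there are.

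A third concern is the target of the posterior. Multiplying all latent scales and all innovation variances by one number leaves the conditional likelihood unchanged. That number is determined by $n$ prior factors for the scales and $p$ prior factors for the variances. In the proportional regime neither group dominates.

\subsection{Related studies}

For Gaussian data and a known ordering, \citet{cao2019} and \citet{lee2019} obtain operator-norm rates governed by the maximal degree. The latter use an empirical prior and a fractional likelihood. For undirected models, \citet{banerjee2015} and \citet{sagar2024} obtain the Frobenius rate $\sqrt{(p+s_0)\log p/n}$, which diverges when $p\asymp n$. \citet{nazariarashi2026} state that same rate in operator norm for a nonparanormal DAG horseshoe, with the ordering known up to Markov equivalence.

For an unknown ordering, \citet{geer2013} obtain this Frobenius rate by $\ell_0$-penalisation, under a beta-min condition on every ordering. We borrow their device of comparing a fitted factor with the true factor in the fitted ordering. Control of the regressions of all orderings at once also appears in \citet{aragam2019}. \citet{zhou2023} prove consistent Bayesian selection of the equivalence class under degree constraints and a strong beta-min condition. These works concern Gaussian data.

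Bayesian graphical models with latent scales were studied by \citet{finegold2014}. Frequentist estimators attain degree-dependent rates without using a DAG \citep{cai2016}. For heavy tails, \citet{goes2020} and \citet{romanov2023} obtain such rates from the concentration of the weights of Tyler's estimator. Lemma~\ref{lem:scales} is a posterior counterpart of that concentration. Treating a shrinkage prior with a polynomially small scale like a spike-and-slab prior follows \citet{song2023}.

\subsection{The gap and our contributions}

To our knowledge, three things are missing when $p\asymp n$.
\begin{itemize}
\item[(G1)] An operator-norm posterior rate for connected graphs with unknown ordering and no signal condition.
\item[(G2)] Control of the joint posterior of the $n$ latent scales that is accurate enough for such a rate.
\item[(G3)] The limit of the overall scale of $\Omega$.
\end{itemize}
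Our contributions are as follows. The positive results restrict the global scale as in (A7) below.
\begin{enumerate}
\item With the uniform prior on orderings, we replace $\sqrt{s_0}$ by an effective degree and drop the condition $s_0\log p=o(n)$. For a stationary Markov chain the rate is $(\log n)^{3/2}/\sqrt n$, whereas $\sqrt{s_0\log p/n}$ diverges.
\item With a data-driven prior on orderings, we obtain $\sqrt{\log p/n}$ for every precision matrix allowed by \citet{nazari2026}, again without their condition on $s_0$.
\item With the uniform prior and $s_0\log p=o(n)$, we obtain $\sqrt{(s_0+1)\log p/n}$ without their lower bound on the edge weights.
\item In all three cases a logarithmic condition replaces the moment assumptions, and the true scales may depend arbitrarily on the Gaussian part of the data.
\item These rates hold for $\Omega$ up to a scalar. We compute the scalar, show that it invalidates the earlier theorem under its original prior, and show how to make it tend to one.
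\end{enumerate}
No result of \citet{nazari2026} is used in the proofs.

\subsection{Organization}

Section~\ref{sec:model} specifies the posterior. Section~\ref{sec:theory} gives the assumptions, the supporting lemmas and the main theorems. Section~\ref{sec:disc} discusses their scope.

\section{The R-DACH Model}\label{sec:model}

The observations are $y_i=z_i/\sqrt{\omega_{0i}}$, $i\le n$, where the $z_i$ are independent $\mathcal N_p(0,\Sigma_0)$ and $\Omega_0=\Sigma_0^{-1}$. The true scales $\omega_{0i}>0$ may depend on each other and on the $z_i$. The matrices $Y$ and $Z$ have rows $y_i^\top$ and $z_i^\top$.

For an ordering $\sigma$, let $P_j=P_j(\sigma)$ be the set of predecessors of $j$. Variables keep their original labels. A matrix $L$ is \emph{$\sigma$-triangular} if $L_{jj}=1$ and $L_{jk}=0$ for $k\notin P_j\cup\{j\}$. Its rows are denoted by $v_j^\top$. The working model is
\[
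y_i\mid\omega_i,\Omega\sim\mathcal N_p\big(0,(\omega_i\Omega)^{-1}\big),\qquad
\omega_i\sim\mathrm{Gamma}(\nu/2,\nu/2),\qquad \Omega=L^\top D^{-1}L,
\]
with $L$ $\sigma$-triangular and $D=\operatorname{diag}(d_1,\dots,d_p)$.

\subsection{Prior}

Given $\sigma$ and the global scale $\tau$, the entries $L_{jk}$, $k\in P_j$, are independent with the horseshoe density $\pi_\tau$. This is the mixture of $\mathcal N(0,\lambda^2\tau^2)$ over $\lambda\sim C^+(0,1)$. The $d_j$ are i.i.d.\ $\mathrm{IG}(\alpha/2,\alpha/2)$, independently of $(\sigma,\tau,L)$, and $\sigma$ is independent of $\tau$. The default of \citet{nazari2026} is $\alpha=10^{-3}$.

\subsection{Joint posterior}

We study the ordinary posterior $\Pi(\cdot\mid Y)$, without tempering. Put $w_i=\omega_i/\omega_{0i}$, $q_i=z_i^\top\Omega z_i$ and $q_{0i}=z_i^\top\Omega_0z_i$. By conjugacy, the full conditionals of $w_i$ and $d_j$ are described by
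\begin{equation}\label{eq:chi}
w_i(q_i+\nu\omega_{0i})\sim\chi^2_{p+\nu},\qquad
\frac{\alpha+\sum_iw_i(v_j^\top z_i)^2}{d_j}\sim\chi^2_{n+\alpha}.
\end{equation}

\section{Asymptotic Results}\label{sec:theory}

The main results are the contraction rates (Theorem~\ref{thm:main}), the limit of the scale (Theorem~\ref{thm:scale}), and inconsistency under fixed hyperparameters (Theorem~\ref{thm:fail}).

\subsection{Assumptions and notation}

Write
\[
r=\sqrt{(\log p)/n},\qquad a=a(\Omega)=(\det\Omega/\det\Omega_0)^{1/p},\qquad \hS=Z^\top Z/n .
\]
For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. Recall that $\|H\|_\op^2\le\|H\|_\infty\|H^\top\|_\infty$. For vectors, $\|\cdot\|$ is the Euclidean norm.

Let $(L^\sigma,D^\sigma)$ be the factors of $\Omega_0$ in the ordering $\sigma$. Define
\[
\Gamma_{jk}=\max_{T\ni j,k}\big|\big((\Sigma_{0,TT})^{-1}\big)_{jk}\big|,\qquad
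\Delta_0=\max_j\sum_k\min(1,\Gamma_{jk}/r).
\]
The matrix $\Gamma$ is symmetric. Under (A2), $\Gamma_{jk}$ is comparable to the largest absolute partial correlation of $j$ and $k$, so $\Delta_0$ is an effective degree at resolution $r$.

Fix $K>1$. The assumptions are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $p/n\to\gamma\in(0,\infty)$.
\item[\textbf{(A2)}] The spectrum of $\Omega_0$ lies in $[1/K,K]$.
\item[\textbf{(A3)}] For some $\sigma_0$, the number $s_0$ of non-zero off-diagonal entries of $L^{\sigma_0}$ satisfies $s_0\log p=o(n)$.
\item[\textbf{(A4)}] For some ordering $\sigma$, called a \emph{witness}, all non-zero entries of $L^\sigma$ have modulus at least $1/K$.
\item[\textbf{(A5)}] With probability tending to one, $n^{-1}\sum_i(\omega_{0i}+|\log\omega_{0i}|)\le K\log n$.
\item[\textbf{(A6)}] $\|\Gamma\|_\infty\le K$ and $\Delta_0\le n^{1/5}$.
\item[\textbf{(A7)}] $\nu>0$ is fixed, $\alpha\in[1/n,1]$, and the prior of $\tau$ is supported in $[n^{-2A},n^{-A}]$ for a fixed $A$.
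\end{itemize}
Conditions (A1)--(A4) are those of \citet{nazari2026}. Their moment condition implies (A5), which also allows multivariate Cauchy data and the inflation of any set of rows by factors polynomial in $n$. Condition (A7) allows their half-Cauchy hyperprior after truncation.

Assumptions (A1), (A2), (A5) and (A7) are in force unless stated otherwise. We treat three settings.
\begin{center}
\begin{tabular}{cllll}
\toprule
Setting & Condition & Prior on orderings & $\Delta$ & Rate $\epsilon_n$\\
\midrule
I & (A6) & uniform, or any other & $\Delta_0$ & $\Delta_0\,r$\\
II & (A4) & on witnesses of $\check\Omega$, or of $\Omega_0$ & $1$ & $r$\\
III & (A3) & uniform & $1$ & $\sqrt{s_0+1}\,r$\\
\bottomrule
\end{tabular}
\end{center}
In Setting II, the pilot $\check\Omega$ is a measurable minimiser of
\begin{equation}\label{eq:pilot}
\Big\|\frac pn\sum_i\frac{y_iy_i^\top}{\|y_i\|^2}-\frac{p\,\Omega^{-1}}{\tr\Omega^{-1}}\Big\|_{\max}
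\end{equation}
over the compact set of matrices satisfying (A2) and (A4). It requires no knowledge of the ordering. A prior on witnesses of $\Omega_0$ corresponds to a known ordering.

Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\gamma,K,\nu)$. \emph{They do not depend on $A$.} Constants that may depend on $A$ are written $C_A$. We first take $A$ large and then $n$ large.

Put $\delta=n^{-K-10}$. Let $L^\circ$, with rows $v_j^\circ$, be obtained from $L$ by setting the entries of modulus at most $\delta$ to zero. Let $\cS_j=\{k\ne j:L^\circ_{jk}\ne0\}$ and $N=\sum_j|\cS_j|$.

The row $v_j^\sigma$ minimises $v^\top\Sigma_0v$ among possible $j$th rows of a $\sigma$-triangular matrix, and the minimum is $d_j^\sigma$. Hence
\begin{equation}\label{eq:normal}
(\Sigma_0v_j^\sigma)_{P_j}=0,\qquad(\Sigma_0v_j^\sigma)_j=d_j^\sigma\in[1/K,K],\qquad\|L^\sigma\|_\op\le K.
\end{equation}
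In particular, for a witness $\sigma$, each row and column of $L^\sigma$ has at most $K^4$ non-zero entries.

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:gauss}
Let $\psi(u)=u\log(ep/u)$. For each $m\ge1$, let $\mathcal V_m$ be a deterministic union of at most $p^{4m}$ linear spaces of $p\times p$ matrices, each of dimension at most $4m$. With probability tending to one:
\begin{itemize}
\item[(a)] $\|Z\|_\op\le C\sqrt n$, $\|Z\|_{\max}\le C\sqrt{\log n}$ and $\|\hS-\Sigma_0\|_{\max}\le Cr$. Both $q_{0i}/p$ and $\|z_i\|^2/\tr\Sigma_0$ equal $1+O(r)$, uniformly in $i$.
\item[(b)] For all non-empty sets $U$ of variables and $I$ of observations,
\[
\|(\hS-\Sigma_0)_{UU}\|_\op^2\le C\psi(|U|)/n,\qquad\|Z_{IU}\|_\op^2\le C\{\psi(|U|)+|I|\log n\}.
\]
\item[(c)] $|\tr\{H(\hS-\Sigma_0)\}|\le Cr\sqrt m\,\|H\|_F$ for all $m$ and all $H\in\mathcal V_m$.
\end{itemize}
\end{lemma}

\begin{proof}
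Fix $U$ and $I$, and put $x=(|U|+t)/n$. Each of the bounds
\[
\|(\hS-\Sigma_0)_{UU}\|_\op\le C(\sqrt x+x),\qquad \|Z_{IU}\|_\op^2\le C(|I|+|U|+t)
\]
fails with probability at most $2e^{-t}$ \citep[Theorems 4.6.1 and 4.4.5]{vershynin2018}. There are at most $e^{\psi(u)}$ sets $U$ of size $u$, and $\log p\le\psi(u)\le p$. Union bounds give (b). Part (a) follows from the same bounds and Bernstein's inequality.

For (c), fix $H$ with $\|H\|_F=1$. The statistic has mean zero and variance at most $C/n$. On the convex set $\{\|Z\|_\op\le C\sqrt n\}$ it is $Cn^{-1/2}$-Lipschitz in $Z\Sigma_0^{-1/2}$ for the Frobenius norm. A Lipschitz extension from this set has median $O(n^{-1/2})$. By Gaussian concentration, the extension exceeds $t\ge Cn^{-1/2}$ in modulus with probability at most $2e^{-cnt^2}$. Take $t=Cr\sqrt m$ and a $1/2$-net, with at most $5^{4m}$ points, of each unit sphere. Sum over the nets, the spaces and $m$.
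\end{proof}

\begin{lemma}\label{lem:prior}
Conditionally on any $(\sigma,\tau)$, the prior has the following properties.
\begin{itemize}
\item[(a)] $c\tau/(1+x^2)\le\pi_\tau(x)\le C\tau/x^2$.
\item[(b)] $\E\exp\{\frac A2N\log n+\frac12\sum_{j\ne k}\log_+|L_{jk}|\}\le2$.
\item[(c)] If $\widetilde L$ is $\sigma$-triangular with $m$ non-zero off-diagonal entries, all bounded by $C$, then $\|L-\widetilde L\|_{\max}\le\delta$ has probability at least $n^{-3Am}/2$. The same holds for a single row.
\end{itemize}
\end{lemma}

\begin{proof}
Theorem 1 of \citet{carvalho2010} gives $c\log(1+4/x^2)\le\pi_1(x)\le C\log(1+2/x^2)$. Scaling yields (a). By (a), each entry contributes a factor of at most $1+Cn^{A/2}\tau/\delta\le1+n^{-3}$ in (b). In (c), each non-zero entry contributes at least $c\tau\delta\ge n^{-3A}$. The others together contribute at least $1-Cp^2\tau/\delta\ge1/2$.
\end{proof}

The next lemma supplies a sparse approximation in every ordering that the prior can select.

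\begin{lemma}\label{lem:approx}
Consider Setting I or II, on the event of Lemma~\ref{lem:gauss}. For each $\sigma$ of positive prior mass there is a $\sigma$-triangular $\widetilde L$, with at most $C\Delta$ non-zero entries in each row and column, such that
\[
\|\widetilde L\|_\infty+\|\widetilde L^\top\|_\infty\le C,\qquad
\max_j\|\tilde v_j-v_j^\sigma\|\le C\sqrt\Delta\,r,\qquad
\|\widetilde\Omega-\Omega_0\|_\infty\le C\Delta r,
\]
where $\widetilde\Omega=\widetilde L^\top(D^\sigma)^{-1}\widetilde L$. In Setting II the non-zero entries of $\widetilde L$ have modulus at least $1/K$.
\end{lemma}

\begin{proof}
\emph{Setting I.} For $T\not\ni j$, let $v^{j|T}$ be the coefficient vector of the population residual of variable $j$ on the variables in $T$. It is column $j$ of the inverse covariance matrix of $T\cup\{j\}$, divided by its diagonal entry. Thus
\begin{equation}\label{eq:gamma}
|v^{j|T}_k|\le K\Gamma_{jk}.
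\end{equation}
Set $\widetilde L_{jk}=L^\sigma_{jk}\mathbf 1\{\Gamma_{jk}>r\}$, which keeps the diagonal. Then $|L^\sigma_{jk}|\le K\Gamma_{jk}$ and $|\widetilde L_{jk}-L^\sigma_{jk}|\le K\min(\Gamma_{jk},r)$. The claims follow by summing over rows and columns.

\emph{Setting II.} For a witness of $\Omega_0$, take $\widetilde L=L^\sigma$. Otherwise let $\widetilde L$ be the factor of $\check\Omega$ in the ordering $\sigma$. By Lemma~\ref{lem:gauss}(a), the criterion \eqref{eq:pilot} is $O(r)$ at $\Omega_0$, hence at $\check\Omega$. Rescale $\check\Omega$ by a factor in $[K^{-2},K^2]$ so that $\tr\check\Omega^{-1}=\tr\Sigma_0$. This does not change $\widetilde L$, and it gives $\|\check\Omega^{-1}-\Sigma_0\|_{\max}\le Cr$.

Both $\check\Omega$ and $\Omega_0$ have boundedly many non-zero entries per row. The identity $\check\Omega-\Omega_0=\check\Omega(\Sigma_0-\check\Omega^{-1})\Omega_0$ therefore gives $\|\check\Omega-\Omega_0\|_\infty\le Cr$. On matrices with spectrum in $[c,C]$, the regression vectors $\Sigma_{PP}^{-1}\Sigma_{Pj}$ and the residual variances are Lipschitz for the operator norm. So $\|\tilde v_j-v_j^\sigma\|\le Cr$, and the residual variances of $\check\Omega$ are $d_j^\sigma+O(r)$. Hence $\|\widetilde\Omega-\check\Omega\|_\infty\le Cr$.
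\end{proof}

The following lemma is the central step. It shows that the posterior recovers the true scales up to a common factor, although neither the prior nor the working model bounds the spectrum of $\Omega$.

\begin{lemma}\label{lem:scales}
In each setting there is a number $R\in[\log n,C_A\Delta\log n]$, with $R\le C\log n$ in Setting III, such that the following holds with probability tending to one. Outside posterior mass $C/n$, we have $N\le2nR/(A\log n)$, and $b=a(\Omega)$ satisfies
\begin{equation}\label{eq:good}
\begin{gathered}
n^{-K-2}\le b\le CR/\alpha,\qquad bw_i=1+u_i+t_i,\\
\max_i|u_i|\le Cr,\qquad\max_i|t_i|\le C,\qquad\sum_i|t_i|\le CR
\end{gathered}
\end{equation}
for some vectors $u$ and $t$.
\end{lemma}

\begin{proof}
We work on the events in (A5) and Lemma~\ref{lem:gauss}. Define
\[
\eta_i=\log\frac{q_i+\nu\omega_{0i}}{aq_{0i}},\qquad
\eta_i^*=\log\frac{q_i}{aq_{0i}}\le\eta_i,\qquad
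\Lambda(\Omega)=\prod_i(1+e^{-p\eta_i^*/2}).
\]
By \eqref{eq:chi}, outside posterior mass $C/n$,
\begin{equation}\label{eq:gibbs}
aw_i=\{1+O(r)\}e^{-\eta_i},\qquad
\frac1n\sum_iw_i\frac{(v_j^\top z_i)^2}{d_j}\le1+Cr\qquad\text{for all }i,j.
\end{equation}
We will prove that $\sum_i|\eta_i|\le CR$ and $\min_i\eta_i\ge-C$, and then take $t_i=e^{-\eta_i}-1$.

After $\omega$ is integrated out, the likelihood is proportional to
\[
\ell(\Omega)=\exp\Big(-\frac p2\sum_i\eta_i\Big)\prod_i(q_i+\nu\omega_{0i})^{-\nu/2}.
\]
By (A5) the last product is at most $e^{Cn\log n}$.

For fixed $\Omega$, put $B=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$ and $\xi_i=\Omega_0^{1/2}z_i/\sqrt{q_{0i}}$. Then $\xi_i$ is uniform on the sphere, and $e^{-p\eta_i^*/2}=(\det B)^{1/2}(\xi_i^\top B\xi_i)^{-p/2}$. This is the angular Gaussian density with respect to the uniform law \citep{tyler1987}. Therefore
\begin{equation}\label{eq:mean}
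\E\Lambda(\Omega)=2^n .
\end{equation}

\emph{(i) The normalising constant.} In Settings I and II, choose $\sigma$ of prior mass at least $1/p!$ and take $\widetilde L$ from Lemma~\ref{lem:approx}. In Setting III take $\sigma=\sigma_0$, $\widetilde L=L^{\sigma_0}$ and $\widetilde\Omega=\Omega_0$. In every case $a(\widetilde\Omega)=1$.

Put $H=\widetilde\Omega-\Omega_0$ and $\hS'=n^{-1}\sum_i(p/q_{0i})z_iz_i^\top$. Then $\|\hS'-\hS\|_\op\le Cr$, so $\|\hS'-\Sigma_0\|_{\max}\le Cr$. By \eqref{eq:normal},
\[
\tr(\hS'H)\le\sum_j\frac{(\tilde v_j-v_j^\sigma)^\top\Sigma_0(\tilde v_j-v_j^\sigma)}{d_j^\sigma}+Crp\|H\|_\infty\le Cp\Delta r^2 .
\]
The inequality $\log x\le x-1$ and (A5) give
\[
-2\log\ell(\widetilde\Omega)\le n\tr(\hS'H)+Cn\log n\le Cn\Delta\log n .
\]
Changing each free entry of $(\widetilde L,D^\sigma)$ by at most $\delta$ changes $\log\ell$ by $O(np^2\delta)=o(1)$. The prior density of $d_j$ near $d_j^\sigma$ is at least $c\alpha\ge c/n$. If $\widetilde N$ is the number of edges of $\widetilde L$, Lemma~\ref{lem:prior}(c) gives
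\begin{equation}\label{eq:evidence}
\int\ell\,d\Pi\ge\exp(-Cn\Delta\log n-3A\widetilde N\log n).
\end{equation}
Here $\widetilde N\le Cp\Delta$, and $A\widetilde N\log n=o(n)$ in Setting III.

\emph{(ii) The positive parts of the $\eta_i$.} Let
\[
\Psi=\frac A2N\log n+\frac12\sum_{j\ne k}\log_+|L_{jk}|+\frac14\sum_j\frac\alpha{d_j},
\]
and let $\overline\Pi$ be the prior with uniform ordering. Then $\Pi\le p!\,\overline\Pi$, even when the prior on orderings depends on the data. A priori $\alpha/d_j\sim\chi^2_\alpha$. So \eqref{eq:mean}, Lemma~\ref{lem:prior}(b) and Markov's inequality give $\int\Lambda e^\Psi d\overline\Pi\le e^{Cn}$ with probability tending to one. Also
\[
\ell\,\exp\Big\{\frac p2\sum_i(\eta_i)_+\Big\}\le e^{Cn\log n}\Lambda .
\]
Combine these bounds with \eqref{eq:evidence} and apply Markov's inequality under the posterior. For some $R$ as in the statement, outside posterior mass $1/n$,
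\begin{equation}\label{eq:budget}
\Psi+\frac p2\sum_i(\eta_i)_+\le nR .
\end{equation}
Assume \eqref{eq:gibbs} and \eqref{eq:budget} from now on.

The bound on $N$ is immediate, and $d_j\ge\alpha/(4nR)\ge n^{-3}$. The arithmetic--geometric mean inequality gives $a\le Kp^{-1}\sum_jd_j^{-1}\le CR/\alpha$. Averaging $\eta_i\ge\log\{\nu\omega_{0i}/(aq_{0i})\}$ over $i$ and using (A5) gives $a\ge n^{-K-2}$. Thus $ad_j\ge n^{-K-5}$, and
\begin{equation}\label{eq:round}
\|L'-L\|_{\max}\le\delta\quad\Longrightarrow\quad
\max_{i,j}|(v_j'-v_j)^\top z_i|/\sqrt{ad_j}\le n^{-5}.
\end{equation}

\emph{(iii) No observation receives a large weight.} Now let $\sigma$ be the sampled ordering. Put $x_j=v_j^\circ/\sqrt{ad_j}$ and $x_j^\sigma=v_j^\sigma/\sqrt{d_j^\sigma}$. Call $j$ \emph{light} if $|\cS_j|\le\sqrt n$. At most $N/\sqrt n\le C_An^{7/10}$ rows are not light.

Since $\min(1,e^{-\eta})\ge1-\eta_+$, equations \eqref{eq:gibbs} and \eqref{eq:round} give
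\[
x_j^\top\hS x_j-\frac1n\sum_i(\eta_i)_+(x_j^\top z_i)^2\le1+Cr .
\]
For light $j$ we have $(x_j^\top z_i)^2\le C\sqrt n(\log n)\|x_j\|^2$, and $\sum_i(\eta_i)_+\le CR$. Lemma~\ref{lem:gauss}(b) then yields
\[
x_j^\top\Sigma_0x_j\le1+\zeta,\qquad\zeta=n^{-1/4}\log n .
\]
By \eqref{eq:normal}, $x_j^\top\Sigma_0x_j^\sigma=\theta_j:=\sqrt{d_j^\sigma/(ad_j)}$. So for light $j$,
\[
K^{-1}\|x_j-x_j^\sigma\|^2\le2+\zeta-2\theta_j\le\zeta-2\log\theta_j .
\]
The definition of $a$ gives $\sum_{j=1}^p\log\theta_j=0$, and each $\log\theta_j$ is at most $C\log n$. Summing over light rows,
\begin{equation}\label{eq:rows}
\sum_{j\text{ light}}\|x_j-x_j^\sigma\|^2\le Kp\zeta+C_An^{7/10}\log n\le Cp\zeta .
\end{equation}

In Settings I and II, let $J$ be the set of all nodes and $\tilde x_j=\tilde v_j/\sqrt{d_j^\sigma}$. In Setting III, let $J$ be the set of isolated nodes of the true DAG and $\tilde x_j=x_j^\sigma$, which has one non-zero entry for $j\in J$. In either case $\|\tilde x_j\|_1\le C$ on $J$, and
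\[
\sum_{j\in J}(\tilde x_j^\top z_i)^2\ge p/2 .
\]
Indeed, the sum equals $z_i^\top\widetilde\Omega z_i$ in the first case and is at least $q_{0i}-Cs_0\log n$ in the second.

The vectors $x_j-\tilde x_j$, $j\in J$, have at most $C_An\Delta$ non-zero entries in total. By \eqref{eq:rows}, Lemma~\ref{lem:approx} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in J\text{ light}}\|x_j-\tilde x_j\|_1\le C_An\sqrt{\Delta\zeta}=o(n/\log n).
\]
For $j\in J$ we have $(x_j^\top z_i)^2\ge(\tilde x_j^\top z_i)^2-C(\log n)\|x_j-\tilde x_j\|_1$ and $(\tilde x_j^\top z_i)^2\le C\log n$. Summing over the light rows in $J$ gives $\sum_j(x_j^\top z_i)^2\ge p/3$. By \eqref{eq:round},
\begin{equation}\label{eq:floor}
q_i/a\ge p/4,\qquad\text{and hence}\qquad\eta_i\ge\eta_i^*\ge-C,\qquad\text{for all }i.
\end{equation}

\emph{(iv) The negative parts.} Consider the countable set of pairs $(L',D')$ in which $L'$ is triangular in some ordering, the off-diagonal entries of $L'$ lie in $\delta\mathbb Z$, and all $\log d_j'$ lie in $\delta\mathbb Z$. Write $\Omega'$ for the corresponding precision matrix. The weights
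\[
\mu(L',D')=\prod_{j\ne k,\ L'_{jk}\ne0}\Big(\frac\delta{pL'_{jk}}\Big)^2\ \prod_j\Big(1+\frac{|\log d'_j|}\delta\Big)^{-2}
\]
sum to at most $(1+4/p^2)^{p^2}3^p$. By \eqref{eq:mean} and Markov's inequality, with probability tending to one, $\Lambda(\Omega')\le e^{Cn}/\mu(L',D')$ for all these pairs.

Obtain $(L',D')$ by rounding the off-diagonal entries of $L^\circ$ and the numbers $\log(ad_j)$ towards zero. The latter numbers sum to $O(p)$ and exceed $-C\log n$, so each is $O(n\log n)$. By \eqref{eq:budget},
\[
-\log\mu(L',D')\le C(N+n)\log n+2\sum_{j\ne k}\log_+|L_{jk}|\le CnR .
\]
By \eqref{eq:round} and \eqref{eq:floor}, $|\eta_i^*(\Omega')-\eta_i^*(\Omega)|\le1/n$. Therefore
\[
\frac p2\sum_i(\eta_i)_-\le\frac p2\sum_i(\eta_i^*)_-\le\log\Lambda(\Omega')+p\le CnR .
\]
Together with \eqref{eq:budget} and \eqref{eq:floor}, this proves the lemma.
\end{proof}

We now condition on a vector $w$ for which \eqref{eq:good} holds with some $b$, and fix one such $b$. Define
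\[
G=\frac bn\sum_iw_iz_iz_i^\top,\qquad\beta=\frac{b\alpha}n\in[n^{-K-4},CR/n],\qquad Q(v)=v^\top Gv+\beta,\qquad n'=\frac{n+\alpha}2 .
\]
Given $(w,Y)$, the law of $(\sigma,\tau,L)$ is its prior reweighted by $\prod_jQ(v_j)^{-n'}$. By \eqref{eq:chi}, outside conditional mass $1/n$,
\begin{equation}\label{eq:d}
bd_j=\{1+O(r)\}Q(v_j)\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:gram}
On the event of Lemma~\ref{lem:gauss}, uniformly over such $w$:
\begin{itemize}
\item[(a)] $\|G\|_\op\le C$ and $\|G-\Sigma_0\|_{\max}\le Cr$.
\item[(b)] For some $c_0>0$ independent of $A$, $x^\top Gx\ge\|x\|^2/(2K)$ whenever $x$ has at most $c_0n$ non-zero entries.
\item[(c)] In Setting III, $\|(G-\hS)_{UU}\|_F\le Cr\sqrt{|U|}$ for every $U$.
\item[(d)] Changing each entry of any $v$ by at most $\delta$ changes $\log Q(v)$ by at most $n^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G=\hS+G_u+G_t$ according to \eqref{eq:good}. Since $\|Z\|_\op^2\le Cn$, we have $\|G\|_\op\le C$ and $\|G_u\|_\op\le Cr$. Also $\|G_t\|_{\max}\le CR(\log n)/n\le r$. This proves (a).

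The vector $t/C$ is a convex combination of $\{0,\pm1\}$-valued vectors with at most $\lceil R\rceil$ non-zero entries. Each of them gives a matrix of rank at most $\lceil R\rceil$. By Lemma~\ref{lem:gauss}(b),
\[
\|(G_t)_{UU}\|_\op+R^{-1/2}\|(G_t)_{UU}\|_F\le C\{\psi(|U|)+R\log n\}/n .
\]
With the first bound of Lemma~\ref{lem:gauss}(b), this gives (b) for small $c_0$. It also gives (c), because $\psi(u)\le C\sqrt{up}$ and $R\le C\log n$ in Setting III. For (d), note that $\sqrt Q$ is $C$-Lipschitz and at least $n^{-K/2-2}$.
\end{proof}

Next we show that a posterior draw nearly satisfies the coordinatewise optimality conditions of an $\ell_0$-penalised regression. The statement is uniform in $\sigma$, so the posterior of the ordering need not concentrate.

\begin{lemma}\label{lem:kkt}
Consider Setting I or II, on the event of Lemma~\ref{lem:gauss}. Given $w$ as above and any $(\sigma,\tau)$ in the support of the prior, the following hold for all $j$, outside conditional posterior mass $C/n$:
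\begin{itemize}
\item[(a)] $|\cS_j|\le C_A\Delta$;
\item[(b)] $|(Gv_j^\circ)_k|\le C_Ar$ for $k\in P_j$;
\item[(c)] $|(Gv_j^\circ)_k|\le Cr$ and $|L_{jk}|\ge c\sqrt A\,r$ for $k\in\cS_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h=v_j^\circ-\tilde v_j$. By \eqref{eq:normal}, $h^\top\Sigma_0v_j^\sigma=0$. Thus
\[
Q(v_j^\circ)-Q(\tilde v_j)=h^\top Gh+2h^\top(G-\Sigma_0)\tilde v_j+2h^\top\Sigma_0(\tilde v_j-v_j^\sigma).
\]
If $|\cS_j|\le c_0n/2$, Lemmas~\ref{lem:approx} and~\ref{lem:gram} bound this below by
\[
c\|h\|^2-Cr\sqrt{|\cS_j|+\Delta}\,\|h\|\ge-Cr^2(|\cS_j|+\Delta).
\]
In that case also $Q(v_j^\circ)\ge c$, and so
\[
\{Q(\tilde v_j)/Q(v_j)\}^{n'}\le n^{C(|\cS_j|+\Delta)}.
\]
The last bound also holds if $|\cS_j|>c_0n/2$, because $Q\ge n^{-K-4}$ and $Q(\tilde v_j)\le C$.

By Lemmas~\ref{lem:prior}(c) and~\ref{lem:gram}(d), the normalising constant of row $j$ is at least $n^{-C_A\Delta}Q(\tilde v_j)^{-n'}$. For large $A$, Lemma~\ref{lem:prior}(b) then bounds the posterior mean of $n^{|\cS_j|}$ by $n^{C_A\Delta}$. Markov's inequality proves (a). The same lower bound shows that $Q(v_j)>2Q(\tilde v_j)$ has posterior mass at most $n^{C_A\Delta}2^{-n'}$.

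Fix $k\in P_j$, write $x=L_{jk}$, and condition also on the other entries of the row. They determine $Q_*$ and $\hat x$ such that
\[
Q(v_j)=Q_*+G_{kk}(x-\hat x)^2,\qquad(Gv_j)_k=G_{kk}(x-\hat x).
\]
On the events just obtained, Lemma~\ref{lem:gram}(b,d) gives $c(1+\hat x^2)\le Q_*\le C$. These inequalities involve only the conditioning variables, so it suffices to bound conditional probabilities when they hold.

The density of $x$ is $\phi(x)\pi_\tau(x)/\mathcal Z$, where $\phi(x)=\{1+G_{kk}(x-\hat x)^2/Q_*\}^{-n'}$. Integration over $|x-\hat x|\le n^{-1/2}$ and over $|x|\le\delta$ gives, respectively,
\[
\mathcal Z\ge c\tau/\sqrt n,\qquad\mathcal Z\ge\phi(0)/4 .
\]
For each fixed $t>0$, the first bound yields
\begin{align*}
\Pr(|x-\hat x|>tr)&\le Cn^{-ct^2}\sqrt n/\tau,\\
\Pr(|x-\hat x|>tr,\ |x|>\delta)&\le Cn^{-ct^2}\sqrt n/\delta .
\end{align*}
The first probability is at most $n^{-3}$ for $t=C_A$. In the second, $\tau$ has cancelled, so $t=C$ suffices.

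Finally, if $|\hat x|\le c_1\sqrt A\,r$ with $c_1$ small, then $\phi(0)\ge n^{-A/2}$. In that case $\Pr(|x|>\delta)\le Cn^{A/2}\tau/\delta\le n^{-3}$. So outside mass $2n^{-3}$, $|x|>\delta$ implies $|x|\ge(c_1\sqrt A-C)r$. A union bound over $(j,k)$ proves (b) and (c), since $\|G(v_j-v_j^\circ)\|=o(r)$.
\end{proof}

The last lemma concerns the direction in which the conditional likelihood is constant. Put
\[
W_1=\frac\nu n\sum_i\omega_i,\qquad W_2=\frac\alpha n\sum_j\frac1{d_j},\qquad W=1+W_1+W_2,\qquad\kappa_n=\nu-\frac{\alpha p}n .
\]

\begin{lemma}\label{lem:orbit}
Let $\alpha\in(0,1]$. For any data and any proper prior on $(\sigma,L)$, we have $|W_1-W_2-\kappa_n|\le rW$ outside posterior mass $C/\log p$.
\end{lemma}

\begin{proof}
Let $\Xi=W_1-W_2-\kappa_n$. Use the coordinates $\log\omega_i$ and $\log d_j$, and let $\partial$ be the derivative along a common shift of all of them. The likelihood is constant in this direction, and the log posterior density has derivative $-n\Xi/2$. Since $\partial W_1=W_1$ and $\partial W_2=-W_2$, both $f=\Xi/W$ and
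\[
\partial f=(W-1)/W-\Xi(W_1-W_2)/W^2
\]
are bounded by $C$. The density vanishes at both ends of each line in this direction. Integration by parts gives $\E(\Xi^2/W\mid Y)=2n^{-1}\E(\partial f\mid Y)\le C/n$. Apply Markov's inequality and use $W\ge1$.
\end{proof}

\subsection{Main results}

The first theorem gives the rates.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (A5), (A7) and one of Settings I--III. There is $A_0=A_0(\gamma,K,\nu)$ such that, for every $A\ge A_0$ and some $M=M(\gamma,K,\nu,A)$,
\[
\Pi\Big(\big\|\Omega/a(\Omega)-\Omega_0\big\|_\op>M\epsilon_n\ \Big|\ Y\Big)\longrightarrow0
\]
in probability. In Settings I and II the operator norm may be replaced by the larger norm $\|\cdot\|_\infty$. The rate $\epsilon_n$ also holds for $\|L-L^\sigma\|_\op$ in Setting I, and for $\|L-L^\sigma\|_F$ in Setting III.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scales} we may condition on a vector $w$ satisfying \eqref{eq:good}. All bounds below are uniform in $w$. It suffices to treat $\Omega/b$, because $\|\Omega/b-\Omega_0\|_\op\le C_A\epsilon_n$ implies $|a/b-1|\le C_A\epsilon_n$.

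\emph{(i) Setting I.} Work on the event of Lemma~\ref{lem:kkt} and write $v=v_j^\circ$. For $\cS_j\subseteq T\subseteq P_j$, the normal equations give $(v-v^{j|T})_T=(\Sigma_{0,TT})^{-1}(\Sigma_0v)_T$. By (A6) and Lemma~\ref{lem:gram}(a),
\begin{equation}\label{eq:sup}
\max_k|v_k-v_k^{j|T}|\le K\max_{k\in T}|(Gv)_k|+Cr\|v\|_1 .
\end{equation}
First take $T=\cS_j$. By Lemma~\ref{lem:kkt}(c), the right side is at most $Cr\|v\|_1$. Then \eqref{eq:gamma} gives $\|v\|_1\le K^2+C_A\Delta r\|v\|_1$, so $\|v\|_1\le2K^2$. For every $k\in\cS_j$ and large $A$, it follows that
\[
K\Gamma_{jk}\ge|v_k^{j|\cS_j}|\ge(c\sqrt A-C)r>Kr .
\]
Thus $L^\circ$, like $\widetilde L$, is supported on $\{(j,k):\Gamma_{jk}>r\}$. This set is symmetric, so it has at most $\Delta$ elements in each row \emph{and each column}.

Next take $T=P_j$ in \eqref{eq:sup}. Lemma~\ref{lem:kkt}(b) gives $\|L^\circ-L^\sigma\|_{\max}\le C_Ar$. Hence
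\begin{equation}\label{eq:both}
\|L-\widetilde L\|_\infty+\|(L-\widetilde L)^\top\|_\infty\le C_A\Delta r .
\end{equation}
The same bound holds with $L^\sigma$ in place of $\widetilde L$, because $|\widetilde L_{jk}-L^\sigma_{jk}|\le K\min(\Gamma_{jk},r)$.

Lemmas~\ref{lem:approx} and~\ref{lem:gram}(a) give $Q(\tilde v_j)=d_j^\sigma+O(r)$. With \eqref{eq:d} and \eqref{eq:both}, we obtain $|bd_j-d_j^\sigma|\le C_A\Delta r$. Multiplying out $\Omega/b=L^\top(bD)^{-1}L$ gives $\|\Omega/b-\widetilde\Omega\|_\infty\le C_A\Delta r$. Lemma~\ref{lem:approx} completes this case.

\emph{(ii) Setting II.} On the event of Lemma~\ref{lem:kkt}, the vector $h=v_j^\circ-\tilde v_j$ has at most $C_A$ non-zero entries. By \eqref{eq:normal} and Lemmas~\ref{lem:approx} and~\ref{lem:gram}(a), $|(G\tilde v_j)_k|\le Cr$ for $k\in P_j$. Moreover
\[
c\|h\|^2\le h^\top Gv_j^\circ-h^\top G\tilde v_j .
\]
Lemma~\ref{lem:kkt}(b) gives $\|h\|\le C_Ar$. So $\cS_j$ contains the parent set $\widetilde\cS_j$ of $j$ in $\widetilde L$, and $h$ is supported on $\cS_j$. Using Lemma~\ref{lem:kkt}(c) in the same inequality, we get
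\[
cAr^2|\cS_j\setminus\widetilde\cS_j|\le\|h\|^2\le Cr^2|\cS_j|\le Cr^2\big(K^4+|\cS_j\setminus\widetilde\cS_j|\big).
\]
For large $A$ this forces $\cS_j=\widetilde\cS_j$. Hence \eqref{eq:both} holds with $\Delta=1$, and the bound on $\Omega$ follows as in (i).

\emph{(iii) Setting III.} By Lemma~\ref{lem:scales} we may restrict attention to $N\le Cn/A$. Let $U$ be the set of nodes incident to an edge of $L^\circ$ or of $L^{\sigma_0}$, and put $m=N+s_0+1$. For large $A$, $|U|\le2m\le c_0n$. Each variable outside $U$ is independent of all the others. So $v_j^\circ=v_j^\sigma=v_j^{\sigma_0}$ is a coordinate vector for $j\notin U$, and the remaining rows are supported on $U$.

Restrict all matrices to $U\times U$. Let $X^\sigma$ and $X$ have rows $v_j^\sigma/\sqrt{d_j^\sigma}$ and $v_j^\circ/(v_j^{\circ\top}Gv_j^\circ)^{1/2}$. Put $E=X-X^\sigma$ and
\[
f(X)=\tr(XGX^\top)-2\sum_{j\in U}\log X_{jj}.
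\]
By \eqref{eq:normal}, $\tr(E\Sigma_0X^{\sigma\top})=\sum_jE_{jj}/X^\sigma_{jj}$. Since $\log(1+x)\le x$,
\[
f(X)-f(X^\sigma)\ge\tr(EGE^\top)+2\tr\{X^{\sigma\top}E(G-\Sigma_0)\}.
\]

The matrix $E$ lies in the span of $X^\sigma$, the diagonal matrices, and the matrix units at the edges of $L^\circ$. This space has dimension at most $4m$. It is determined by those edges and by the order induced on $U$, for which there are at most $p^{2N}p^{2m}\le p^{4m}$ choices. So Lemma~\ref{lem:gauss}(c) applies to $H=X^{\sigma\top}E$, padded with zeros. With Lemma~\ref{lem:gram}(b,c) we obtain
\[
f(X)-f(X^\sigma)\ge c\|E\|_F^2-Cmr^2 .
\]

Now $f(X)=|U|+\sum_{j\in U}\log(v_j^{\circ\top}Gv_j^\circ)$. The value $f(X^\sigma)=\tr(G_{UU}\Omega_{0,UU})-\log\det\Omega_{0,UU}$ does not depend on $\sigma$. Evaluating it at $\sigma_0$ and minimising over rescalings of the rows gives
\[
f(X^\sigma)\ge|U|+\sum_{j\in U}\log(v_j^{\sigma_0\top}Gv_j^{\sigma_0}).
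\]
Rows outside $U$ cancel exactly, and $\beta\le Cr^2$. Therefore
\[
\sum_{j=1}^p\log\frac{Q(v_j^\circ)}{Q(v_j^{\sigma_0})}\ge c\|E\|_F^2-Cmr^2 .
\]

The orderings that agree with $\sigma_0$ on the non-isolated nodes have prior mass at least $p^{-2s_0}$. By Lemmas~\ref{lem:prior}(c) and~\ref{lem:gram}(d), the conditional posterior mass of $\{N\le Cn/A,\ \|E\|_F>M_1\epsilon_n\}$ is at most
\[
Cp^{2s_0}n^{3As_0}\,n^{-cM_1^2(s_0+1)}\int n^{C(N+s_0+1)}\,d\Pi .
\]
By Lemma~\ref{lem:prior}(b), this is at most $1/n$ when $A$, and then $M_1$, is large.

If $\|E\|_F\le M_1\epsilon_n$, dividing each row of $X$ by its diagonal entry gives $\|L-L^\sigma\|_F\le C_A\epsilon_n$. By \eqref{eq:d}, $bd_j=\{1+O(r)\}v_j^{\circ\top}Gv_j^\circ$, which equals $\{1+O(r)\}d_j^\sigma$ outside $U$. For the full $p\times p$ matrices this yields
\[
\|(bD)^{-1/2}L-(D^\sigma)^{-1/2}L^\sigma\|_\op\le C_A\epsilon_n ,
\]
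and the bound on $\Omega/b$ follows.
\end{proof}

We next identify the scalar. Let $\bar\omega=n^{-1}\sum_i\omega_{0i}$ and $h_\sigma=\alpha n^{-1}\sum_j1/d_j^\sigma$. Let $a_\sigma$ be the unique positive solution of
\begin{equation}\label{eq:root}
\frac{\nu\bar\omega}{a_\sigma}-h_\sigma a_\sigma=\nu-\frac{\alpha p}n .
\end{equation}

\begin{theorem}\label{thm:scale}
Under the conditions of Theorem~\ref{thm:main}, suppose that $1/\bar\omega$ and $n^{-1}\sum_i\omega_{0i}^2$ are bounded by a constant with probability tending to one. Then, for some $M$,
\[
\Pi\big(\|\Omega-a_\sigma\Omega_0\|_\op>M\epsilon_n\mid Y\big)\longrightarrow0\quad\text{in probability.}
\]
If also $\alpha=O(r)$ and $|\bar\omega-1|\le Cr$ with probability tending to one, then $a_\sigma\Omega_0$ may be replaced by $\Omega_0$.
\end{theorem}

\begin{proof}
Constants may now depend on the additional bounds. By \eqref{eq:good} with $b=a$ and the Cauchy--Schwarz inequality,
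\[
\Big|\frac an\sum_i\omega_i-\bar\omega\Big|\le\frac1n\sum_i\omega_{0i}|u_i+t_i|\le C\big(r+\sqrt{R/n}\big)\le C_A\epsilon_n .
\]
Theorem~\ref{thm:main} and the characterisation of $d_j$ as a minimum give $|ad_j/d_j^\sigma-1|\le C_A\epsilon_n$. Thus $W_1$ and $W_2$ equal $\nu\bar\omega/a$ and $h_\sigma a$ up to relative errors $C_A\epsilon_n$.

Put $F(x)=\nu\bar\omega e^{-x}-h_\sigma e^x-\kappa_n$. At $x=\log a$, Lemma~\ref{lem:orbit} gives
\[
|F(x)|\le C_A\epsilon_n\{1+|F'(x)|\}.
\]
If $\kappa_n<\nu/2$, then $h_\sigma\ge c$, so $|F'(x)|\ge2\sqrt{\nu\bar\omega h_\sigma}\ge c$. Otherwise $|F'(x)|\ge\nu/2-|F(x)|$, which again gives $|F'(x)|\ge c$. Hence $|F(x)|\le C_A\epsilon_n|F'(x)|$. The same two cases in \eqref{eq:root} show that $a_\sigma\le C$.

Since $F'<0$ and $|F'(y)|\ge e^{-|y-x|}|F'(x)|$, integration from $\log a_\sigma$ to $x$ gives
\[
|F(x)|\ge|F'(x)|\big(1-e^{-|x-\log a_\sigma|}\big).
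\]
So $|\log(a/a_\sigma)|\le C_A\epsilon_n$, which proves the first claim. Under the conditions of the second claim, \eqref{eq:root} gives $a_\sigma=1+O(r)$ uniformly in $\sigma$.
\end{proof}

The second-moment condition concerns unusually small observations and places no restriction on large ones. All the conditions on the true scales hold for Gaussian data and for Student-$t$ data with any positive degrees of freedom.

The next result shows that the bias is not caused by our restriction on $\tau$.

\begin{theorem}\label{thm:fail}
Assume (A1)--(A3) and $p^{-1}\tr\Omega_0\to\theta\ne1$. Let the data be multivariate Student-$t_\nu$, so that the working model is correct, and fix $\alpha\in(0,1]$. There is $\varepsilon>0$ such that, for every sequence of proper priors on $(\sigma,L)$,
\[
\Pi(\|\Omega-\Omega_0\|_\op\le\varepsilon\mid Y)\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

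\begin{proof}
With probability tending to one, $\bar\omega=1+o(1)$ and $\max_i\omega_{0i}\le C\log n$. If $\|\Omega-\Omega_0\|_\op\le\varepsilon$, then all $q_i/q_{0i}$ and all $d_j/d_j^\sigma$ equal $1+O(\varepsilon)$. By \eqref{eq:chi}, outside vanishing posterior mass, all $w_i$ then equal $1+O(\varepsilon)+o(1)$. So $W_1=\nu+O(\varepsilon)+o(1)$.

Each of the $p-o(p)$ isolated nodes has $1/d_j^\sigma=\Omega_{0,jj}$ in every ordering. So $W_2=\alpha\gamma\theta+O(\varepsilon)+o(1)$. Hence $W$ is bounded and
\[
W_1-W_2-\kappa_n=\alpha\gamma(1-\theta)+O(\varepsilon)+o(1).
\]
For small $\varepsilon$, Lemma~\ref{lem:orbit} shows that this event has vanishing posterior mass.
\end{proof}

\begin{remark}
Take $\nu>2$, true innovation variances $1/2$, and a single edge of weight $1/2$. All assumptions of Theorem~3.4 of \citet{nazari2026} hold, and $\theta=2$. Its conclusion therefore fails under its own prior, including the untruncated half-Cauchy hyperprior. For $\alpha=10^{-3}$ and moderate $\theta$ the bias is small, but it does not vanish.

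The target $L^\sigma$ in Theorem~\ref{thm:main} also cannot be replaced by a fixed matrix. If two correlated variables are exchangeable and independent of the rest, each of their two relative orders has expected posterior mass $1/2$.
\end{remark}

The following corollary gives a condition for Setting I that involves only the graph.

\begin{corollary}\label{cor:growth}
Assume (A1), (A2), (A5) and (A7), with the uniform prior on orderings and $A$ large. Suppose that, in the graph of non-zero entries of $\Omega_0$, every ball of radius $m\ge1$ has at most $Km^d$ nodes, for a fixed $d\ge0$. Then Theorem~\ref{thm:main} holds with
\[
\epsilon_n=(\log n)^{d+1/2}/\sqrt n .
\]
For Gaussian or Student-$t$ data and $\alpha=1/n$, the posterior of $\Omega$ contracts at this rate around $\Omega_0$ itself.
\end{corollary}

\begin{proof}
We use polynomial approximation of the inverse, as in \citet{demko1984}. By the Schur complement formula,
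\[
(\Sigma_{0,TT})^{-1}=\Omega_{0,TT}-\frac1K\sum_{m\ge0}\Omega_{0,TT^c}\big(I-\Omega_{0,T^cT^c}/K\big)^m\Omega_{0,T^cT}.
\]
The $m$th summand has norm at most $K^2\rho^m$, where $\rho=1-K^{-2}$. Its $(j,k)$ entry vanishes if $\operatorname{dist}(j,k)>m+2$. So $\Gamma_{jk}\le C\rho^{\operatorname{dist}(j,k)}$. Summing over spheres gives $\|\Gamma\|_\infty\le C$ and $\Delta_0\le C(\log n)^d$, with constants that also depend on $d$. Thus (A6) holds after enlarging $K$. Apply Theorems~\ref{thm:main} and~\ref{thm:scale}.
\end{proof}

\begin{remark}
The matching lower bounds are standard applications of Fano's inequality \citep[Chapter 2]{tsybakov2009} to Gaussian data. The $p$ matrices $I+cr\,e_ke_k^\top$ are $cr$-separated, and their $n$-sample divergences are $O(c^2\log p)$. So the rate $r$ of Setting II is minimax, and Corollary~\ref{cor:growth} is minimax up to $(\log n)^d$.

For Setting III with $s_0\le p^{1-\eta}$ and fixed $\eta>0$, take unit innovation variances and give the last node $s_0$ parents of weight $cr$. Choose the parent sets from a Varshamov--Gilbert family of logarithmic size of order $s_0\log p$. The last columns of the precision matrices are separated by order $cr\sqrt{s_0}$, and the divergences are $O(c^2s_0\log p)$. So the rate in Setting III is minimax as well.
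\end{remark}

\section{Discussion}\label{sec:disc}

In the proportional regime, the R-DACH posterior can estimate the precision matrix of a connected graph at a nearly parametric rate, with unknown ordering and very heavy tails. Its centre is described by \eqref{eq:root}. For Gaussian or Student-$t$ data, the choice $\alpha=1/n$ removes the bias and keeps all conjugate updates.

\subsection{Methodological contributions}

The latent scales are controlled through the angular likelihood, which does not depend on the true scales. The one-coordinate full conditionals then confine the sampled edges to one symmetric graph shared by all orderings. This controls the columns of $L$ as well as its rows, which is what an operator-norm bound requires. An integration by parts identifies the remaining scalar.

\subsection{Limitations}

The positive results use a Gamma working mixture and a truncated global scale, and $A_0$ depends on $K$. We do not prove them for the untruncated half-Cauchy hyperprior. Under the uniform prior on orderings, the rate free of $s_0$ requires (A6), and without (A6) we obtain only the rate of Setting III. The pilot in Setting II requires a combinatorial search, and the posterior then reproduces the pilot's DAG. We make no claim about the mixing time of a sampler.

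\subsection{Future directions}

It remains open whether the uniform prior on orderings attains $\sqrt{\log p/n}$ under (A2) and (A4) alone. Our conditional argument pays for the worst ordering, so an answer would probably require an analysis of the posterior on orderings itself. A second question is whether $\tau$ can be learned without truncation and without loss in the operator norm.

\end{document}
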